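\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{teor}{Theorem}[section]
\newtheorem{prop}[teor]{Proposition}
\newtheorem{lema}[teor]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\der}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\re}{Re}

\title{The Effect of the Dividend Calendar on Optimal Proportional Reinsurance in a Diffusion Risk Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how the dates on which an insurer may pay dividends affect its optimal proportional reinsurance. The surplus is a diffusion, the dates are independent of the claims, and the reinsurer's loading is at least the insurer's and less than twice it. For every such calendar and every fixed surplus level, we prove that the long-run time average of the optimal retention, taken along the dividend dates, is at most the retention that is optimal under continuous dividends. Among renewal calendars with finite mean, the two retentions coincide if and only if the dates are Poisson with a rate at or above an explicit threshold. For equally spaced dates, at every positive level where the continuous policy buys reinsurance, the optimal retention is strictly above the continuous one during part of each period and strictly below it during another.
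\end{abstract}

\section{Introduction}

Diffusion models in which an insurer chooses its reinsurance and its dividends together are a standard tool of risk theory. When payments can be made at any instant, the problem was solved by \citet{HT1999} for cheap proportional reinsurance, and the non-cheap case is treated in \citet{T2000}. The optimal retention $u_\infty(x)$ increases with the surplus $x$ and reaches one at a level $\bar x$. Dividends are paid at a higher barrier $b_\infty$.

\citet{KM2023} restricted payments to the arrival times of a Poisson process with rate $\gamma$, and \citet{KMM2026} added fixed transaction costs. The formulas of the first paper contain a striking fact. When $\gamma$ exceeds a threshold $\gamma_1$, the optimal retention is exactly $u_\infty$, although the value and the dividend barrier both depend on $\gamma$. Poisson dates, however, serve mainly as a tractable substitute for a real calendar. Is this neutrality a property of periodic dividends, or only of the Poisson process? When it fails, does the insurer buy more reinsurance or less?

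Other calendars have been studied without reinsurance; see \citet{ABT2011} and \citet{N2026} for renewal dates, \citet{ATW2018} for Erlang dates, and \citet{KRS2021} for equally spaced dates. Time-dependent reinsurance arises in the finite-horizon problem of \citet{GXZ2023}, where dividends are continuous. \citet{DS2025} compute retentions under Poisson and deterministic inspection in a drawdown problem. We know of no earlier comparison of the optimal retention with $u_\infty$ for non-Poisson dividend dates.

In this paper we make that comparison, assuming that the loadings $\eta$ of the insurer and $\mu$ of the reinsurer satisfy $\eta\le\mu<2\eta$. Our main result is that no exogenous calendar makes the insurer bolder on average. At each fixed surplus level, the excess of the optimal retention over $u_\infty$, accumulated up to the successive dividend dates, satisfies a Lundberg-type bound that does not depend on the calendar (Theorem \ref{Tall}). The gaps between dates may be dependent, non-stationary or announced in advance.

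The pointwise picture contrasts with that of \citet{KM2023}. Among renewal calendars with finite mean, the optimal retention equals $u_\infty$ only for Poisson dates with $\gamma\ge\gamma_1$ (Theorem \ref{Trig}). Every other renewal calendar with finite mean, if run fast enough, makes the insurer retain strictly more than $u_\infty$ at some times and levels (Theorem \ref{Tosc}). For equally spaced dates this happens for every period and at every level in $(0,\bar x)$ (Theorem \ref{Tfix}). Poisson dates never have this effect.

We work with the Arrow--Pratt index of the value function. That this index turns a Bellman equation into a conservation law is known in portfolio theory (see \citealp{KS2013}, and references therein). So is the inheritance of decreasing risk aversion \citep{B2007,X2011}, which we adapt using a monotone scheme in the manner of \citet{CM1980}. Our key observation is that, for proportional reinsurance, the convective part of the conservation law is a concave function of the risk-adjusted drift. We combine this with an exponential identity and Jensen's inequality, as in the argument of \citet{J1997}.

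The paper proceeds as follows. Section \ref{S2} formulates the problem and identifies an optimal strategy. Section \ref{S3} states the comparison results, first for arbitrary and then for renewal calendars. Section \ref{S4} applies them to equally spaced dates. The longer proofs are in the Appendix.

\section{Formulation of the problem}\label{S2}

We use the surplus model of \citet{KM2023}. With retention $u_t\in[0,1]$ and cumulative dividends $L_t$,
\begin{equation}\label{sde}
\der X_t=[\mu u_t-c]\der t+\sigma u_t\der W_t-\der L_t,\qquad c:=\mu-\eta,
\end{equation}
and $X$ is absorbed at zero. Throughout, $\sigma>0$ and
\[
0<\eta\le\mu<2\eta .
\]
Reinsurance is cheap if $c=0$ and non-cheap otherwise. We leave out the case $\mu\ge2\eta$, in which $u_\infty\equiv1$.

A \emph{calendar} consists of finite dates $0=T_0<T_1<\cdots$, with $T_n\to\infty$ a.s., and of states $\xi_n$ in a Borel space. The state $\xi_n$ is revealed at $T_n$. Given the past, the law of $(T_{n+1}-T_n,\xi_{n+1})$ depends only on $\xi_n$. The choice $\xi_n=(T_0,\dots,T_n)$ covers an arbitrary law of the dates, and including future dates in $\xi_n$ covers announcements. We write $T:=T_1$. By a \emph{renewal calendar} we mean one with a single state and $\E T<\infty$.

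At each date $T_n$, using what it has observed, the insurer chooses a dividend $\nu_n\in[0,X_{T_n-}]$, if $n\ge1$, and a retention rule to be followed until the next date. A retention rule is a progressively measurable $[0,1]$-valued process on some filtered space carrying a Brownian motion; that is, we use the weak formulation. Given the past, the rule and its Brownian motion are independent of the future of the calendar. For a discount rate $\delta>0$, the value function is
\begin{equation}\label{value}
V_\xi(x):=\sup\E_{\xi,x}\bigg[\sum_{n\ge1}\e^{-\delta T_n}\nu_n\bigg].
\end{equation}
We shall use the operators
\[
\cL^uf:=\tfrac12\sigma^2u^2f''+[\mu u-c]f',\quad \cH f:=\max_{0\le u\le1}\cL^uf,\quad \cM f(x):=\max_{0\le\nu\le x}\{\nu+f(x-\nu)\}.
\]

\subsection{The risk-adjusted drift and the continuous benchmark}

Let $\kappa:=\mu^2/[2\sigma^2]$ and $\bar m:=\eta-\mu/2$. If $f'>0\ge f''$ and $A:=-f''/f'$, then $\cH f=f'\,\Phi(A)$, where
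\[
\Phi(A):=\begin{cases}\eta-\sigma^2A/2&\text{if } A\le\mu/\sigma^2,\\ \kappa/A-c&\text{if } A\ge\mu/\sigma^2.\end{cases}
\]
The function $\Phi$ is $\mathrm C^1$, convex and strictly decreasing, and it vanishes at $R:=\kappa/c\in(0,\infty]$. Its inverse is convex, and strictly convex on $(0,\bar m)$. We call $m:=\Phi(A)$ the \emph{risk-adjusted drift}. The maximum in $\cH f$ is attained only at
\begin{equation}\label{argmax}
u=\min\Big\{1,\frac{\mu}{\sigma^2A}\Big\}=\min\Big\{1,\frac{2[m+c]}{\mu}\Big\}.
\end{equation}
Furthermore, $Am=\Psi(m)$, where
\[
\Psi(m):=\begin{cases}\kappa m/[m+c]&\text{if } 0\le m\le\bar m,\\ 2m[\eta-m]/\sigma^2&\text{if }\bar m\le m\le\eta,\end{cases}
\]
with $\Psi(0):=\kappa$ if $c=0$. Both branches are concave and have slope $2c/\sigma^2$ at $\bar m$. Hence $\Psi$ is $\mathrm C^1$ and concave on $[0,\eta]$, and strictly concave if $c>0$. Also $0\le\Psi\le\kappa$.

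We take the following facts from \citet{HT1999} and \citet{T2000}. The value $V_\infty$ under continuous dividends is concave, is $\mathrm C^2$ on $(0,\infty)$, and satisfies $V_\infty(0+)=0$. There is $b_\infty>0$ such that $V_\infty'>1$ and $\cH V_\infty=\delta V_\infty$ on $(0,b_\infty)$, while $V_\infty(x)=x-b_\infty+\eta/\delta$ for $x\ge b_\infty$. In particular,
\begin{equation}\label{super}
\cH V_\infty(x)-\delta V_\infty(x)=-\delta[x-b_\infty]^+ .
\end{equation}
On $(0,b_\infty]$ the risk-adjusted drift of $V_\infty$ is $m_\infty=\delta V_\infty/V_\infty'$. Differentiating, we get
\begin{equation}\label{ode}
m_\infty'=\delta+\Psi(m_\infty),\qquad m_\infty(0)=0 .
\end{equation}
Thus $\Theta(m_\infty(x))=x$, where $\Theta(m):=\int_0^m\der z/[\delta+\Psi(z)]$. The continuous retention is $u_\infty=2[m_\infty+c]/\mu$ up to $\bar x:=\Theta(\bar m)<b_\infty$, and $u_\infty=1$ afterwards.

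\subsection{The optimal strategy and verification theorem}

Let $\cK$ be the set of continuous functions $f$ on $[0,\infty)$ such that $f(0)=0$, $f$ is $\mathrm C^1$ with $f'>0$ on $(0,\infty)$, and $\ln f'$ is convex with slopes in $[-R,0]$. For such functions $f''$ denotes the right derivative of $f'$. Their risk-adjusted drift is non-decreasing and right-continuous, with values in $[0,\eta]$.

Put $\cK_1:=\{f\in\cK:x\le f(x)\le V_\infty(x)\}$. This set is closed under pointwise limits and, by H\"older's inequality, under mixtures. If $f\in\cK$ and $f\le V_\infty$, then $\cM f\in\cK_1$, because $(\cM f)'=\max\{f',1\}$ and $\cM V_\infty=V_\infty$.

Consider a single period first. Let $F$ be a law on $(0,\infty)$ with tail $\bar F$ and right endpoint $a^*\le\infty$. Put $\rho(\der t):=\e^{-\delta t}F(\der t)$ and $r(a):=\rho((a,\infty))$. Given a Borel function $\varphi$ with $\varphi(t,\cdot)\in\cK_1$, and taking $L\equiv0$ in \eqref{sde}, define
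\begin{equation}\label{U}
U(a,x):=\sup_u\E\bigg[\int_{(a,\infty)}\varphi(t,X_t)\rho(\der t)\,\Big|\,X_a=x\bigg],\qquad \Pi(a,x):=\int_{(a,\infty)}\varphi(t,x)\rho(\der t).
\end{equation}
The variable $a$ is the \emph{age}, the time elapsed since the last date.

\begin{prop}\label{P1}
For $a<a^*$ we have $U(a,\cdot)\in\cK$, $U(a,\cdot)\le\e^{-\delta a}\bar F(a)V_\infty$, $U_x(a,\infty)=r(a)$, and
\begin{equation}\label{hjb}
U(a,x)=\Pi(a,x)+\int_a^{a^*}\cH U(t,x)\der t\quad\text{for all }x>0.
\end{equation}
Let $m(a,\cdot)$ be the risk-adjusted drift of $U(a,\cdot)$, and let $u^*(a,x)$ be given by \eqref{argmax}. Then $u^*$ is locally bounded away from zero for $x>0$, and it is an optimal feedback in \eqref{U}. Under it, $U(t,X_t)+\int_{(a,t]}\varphi(s,X_s)\rho(\der s)$ is a martingale. If $F$ and $\varphi$ depend on a parameter in a Borel way, so does $U$.
\end{prop}

For a Borel family $\phi=(\phi_\xi)$ in $\cK_1$, let $U_\xi$ be given by \eqref{U}, where $F$ is the law of $T$ under $\Pro_\xi$ and $\varphi(t,x)=\E_\xi[\phi_{\xi_1}(x)\,|\,T=t]$. Write
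\[
(\cS\phi)_\xi(x):=U_\xi(0,x)=\sup_u\E_{\xi,x}\big[\e^{-\delta T}\phi_{\xi_1}(X_{T-})\big].
\]

\begin{teor}[Verification theorem]\label{ver}
There is a Borel family $\phi$ in $\cK_1$ with $\phi=\cM\cS\phi$, and the value function \eqref{value} is $V=\cS\phi$. Put
\[
u_t^*(x):=u^*_{\xi_n}(t-T_n,x)\ \text{ for } T_n\le t<T_{n+1},\qquad b_2(\xi):=\inf\{x>0:V_\xi'(x)\le1\}.
\]
It is optimal to retain $u^*_t(X_t)$ and to pay $\nu_n=[X_{T_n-}-b_2(\xi_n)]^+$.
\end{teor}

\begin{proof}
By Proposition \ref{P1}, $\cM\cS$ preserves Borel families in $\cK_1$. It is monotone and commutes with increasing limits. Its iterates, started from $\phi_\xi(x)=x$, therefore increase to a fixed point $\phi$. Under any strategy,
\[
\sum_{i=1}^n\e^{-\delta T_i}\nu_i+\e^{-\delta T_n}(\cS\phi)_{\xi_n}(X_{T_n})
\]
is a supermartingale, by the definitions of $\cM$ and $\cS$. Under the stated strategy it is a martingale. Conditioning on the calendar, we see that the mean of the last term is at most $\E[\e^{-\delta T_n}\{x+\eta T_n+\eta/\delta\}]$, which tends to zero.
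\end{proof}

Since $V'$ is convex and decreases to $r(0)<1$, the barrier $b_2$ is finite and $V'<1$ on $(b_2,\infty)$. The retention $u^*(a,\cdot)$ is non-decreasing and equals one from a finite level $b_1(a)$ onwards. From now on, ``the optimal retention'' means this feedback, which is the unique maximizer in \eqref{hjb}.

\section{Comparing the optimal retention with the continuous one}\label{S3}

The proofs of the results of this section are given in the Appendix.

\subsection{Arbitrary calendars}

Formally, \eqref{hjb} says that the control changes $\ln U_x$, backwards in time, at the rate $m_x-\Psi(m)$. For the benchmark this rate is $\delta$, by \eqref{ode}. The next lemma gives a meaning to the time integral $I$ of this rate. We fix the state $\xi$ and omit it.

\begin{lema}\label{L1}
There is a Borel function $I(t,y)$, defined for $y>0$ and for all $t$ with $\Pro(T\ge t)>0$, which is continuous in $t$ and satisfies
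\begin{equation}\label{I1}
U_x(t,y)\e^{I(t,y)}+\int_{(0,t]}\varphi_x(s,y)\e^{I(s,y)}\rho(\der s)=V'(y).
\end{equation}
Moreover, for $x>0$ and $\omega\in\mathrm C^1[0,x]$,
\begin{equation}\label{I2}
\int_0^x\omega(y)I(t,y)\der y=\int_0^t\bigg\{\omega(x)m(a,x)-\int_0^x\big[\omega'(y)m(a,y)+\omega(y)\Psi(m(a,y))\big]\der y\bigg\}\der a.
\end{equation}
\end{lema}

For $0<x\le\bar x$, define the accumulated excess retention and its scale by
\[
Z_n(x):=\int_0^{T_n}[u_t^*(x)-u_\infty(x)]\der t,\qquad \ell(x):=\frac2\mu\int_0^x\frac{m_\infty'(x)}{m_\infty'(y)}\der y.
\]
Under cheap reinsurance $\ell(x)=2x/\mu$. Levels $x>\bar x$ need no discussion, since $u_\infty=1$ there.

\begin{teor}\label{Tall}
Let $0<x\le\bar x$. There is a constant $C$, depending only on $x,\eta,\mu,\sigma,\delta$, such that for every calendar
\[
\Pro\Big(\sup_{n\ge1}Z_n(x)\ge z\Big)\le C\e^{-z/\ell(x)}\quad\text{for all } z>0.
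\]
For renewal calendars one can take $C=1$. In particular, for every calendar,
\[
\limsup_{n\to\infty}\frac1{T_n}\int_0^{T_n}u_t^*(x)\der t\le u_\infty(x)\quad\text{a.s.}
\]
\end{teor}

\begin{rem}
The level $x$ is held fixed while time runs. The theorem compares two policies at equal capital. It is not a statement about averages along the surplus paths, which differ under the two dividend regimes.
\end{rem}

\subsection{Renewal calendars}

Here $F$ is the law of $T$, and $\varphi(t,\cdot)=\phi=\cM V$. The value at age $a$ and the long-run time average of a function of the age are
\[
v(a,x):=\frac{\e^{\delta a}U(a,x)}{\bar F(a)},\qquad \av f:=\frac1{\E T}\int_0^{a^*}f(a)\bar F(a)\der a .
\]
We also need the average of $m$ weighted by the marginal value of capital,
\[
\hat m(x):=\frac{\av{v_x(\cdot,x)\,m(\cdot,x)}}{\av{v_x(\cdot,x)}}.
\]
Let $x_F$ be the largest $x\in[0,\bar x]$ such that $u^*=u_\infty$ a.e.\ on $[0,a^*)\times(0,x)$. We say that the retention \emph{oscillates at level $x$} if both $\{a:u^*(a,x)>u_\infty(x)\}$ and $\{a:u^*(a,x)<u_\infty(x)\}$ have positive Lebesgue measure. The next result places the benchmark between the two averages.

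\begin{teor}\label{Tren}
For every renewal calendar the following statements hold.
\begin{enumerate}
\item[(i)] $\av m\le m_\infty$ and $\av{u^*}\le u_\infty$ on $(0,\bar x]$. If $\mu>\eta$, both inequalities are strict for $x>x_F$.
\item[(ii)] $\hat m\ge m_\infty$ on $(0,b_2\wedge\bar x]$, with strict inequality for $x>x_F$.
\item[(iii)] $x_F\le b_2$, and $v(a,\cdot)=\phi$ on $[0,x_F]$ for all $a<a^*$.
\item[(iv)] The retention oscillates at every level $x\in(x_F,\bar x)$ with $x\le b_2$.
\end{enumerate}
\end{teor}

\subsubsection{The Poisson case}

If $F$ is exponential, then $v$ does not depend on the age, so $\av m=\hat m=m$. Theorem \ref{Tren} then gives
\begin{equation}\label{poi}
u^*\le u_\infty\ \text{ on }(0,\infty),\qquad x_F=b_2\wedge\bar x .
\end{equation}
Full agreement of the two retentions characterizes these calendars, once the rate is large enough.

\begin{teor}\label{Trig}
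For a renewal calendar, the following are equivalent.
\begin{enumerate}
\item[(a)] $u^*(a,x)=u_\infty(x)$ for a.e.\ $(a,x)$.
\item[(b)] $b_1(a)\le\bar x$ for a.e.\ $a$.
\item[(c)] The dates form a Poisson process with rate
\[
\gamma\ge\gamma_1:=\frac{2\sigma^2\delta^2}{\mu^2}+\frac{\delta[2\eta-\mu]}{\mu}.
\]
\end{enumerate}
\end{teor}

Under every other renewal calendar there are thus ages at which the insurer still buys reinsurance above $\bar x$. For the expensive and the cheap parameter sets of \citet{KM2023}, the formula gives $\gamma_1\approx1.0078$ and $\gamma_1\approx3.7959$, the values reported there.

\subsubsection{The non-Poisson case}

By Theorem \ref{Tren}(iv), the pointwise inequality in \eqref{poi} fails as soon as $x_F<b_2\wedge\bar x$.

\begin{teor}\label{Tosc}
Consider a renewal calendar whose law $F$ is not exponential.
\begin{enumerate}
\item[(i)] If $b_2\ge\bar x$, then $x_F<\bar x$. The condition $b_2\ge\bar x$ holds when $T$ is replaced by $\varepsilon T$ with $\varepsilon>0$ small enough.
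\item[(ii)] If $b_2>0$ and $F$ has a monotone hazard rate, in the sense that $\ln\bar F$ is concave or convex on $[0,\infty)$, then $x_F<b_2\wedge\bar x$.
\item[(iii)] If $F$ gives no mass to some open subinterval of $(0,a^*)$, then $x_F=0$.
\end{enumerate}
\end{teor}

\begin{rem}
Item (ii) covers the gamma, Weibull, uniform and hyperexponential laws. The condition $b_2>0$ says that liquidation at the first date is not optimal; it always holds under cheap reinsurance, by \eqref{inada}. Thus, among monotone-hazard laws with $b_2>0$, only the exponential law keeps $u^*\le u_\infty$ everywhere. We do not know whether the monotonicity assumption can be dropped when $0<b_2<\bar x$.
\end{rem}

\section{Equally spaced dates}\label{S4}

For quarterly or annual dividends, the comparison requires no condition on the period or on the dividend barrier.

\begin{teor}\label{Tfix}
Let $T_n=nT$, where $T>0$ is a constant.
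\begin{enumerate}
\item[(i)] The retention oscillates at every level $x\in(0,\bar x)$.
\item[(ii)] If $\mu>\eta$, then $\frac1T\int_0^Tu^*(a,x)\der a<u_\infty(x)$ for every $x\in(0,\bar x]$.
\item[(iii)] If $\mu=\eta$, there is $x_0>0$ such that
\[
\frac1T\int_0^Tu^*(a,x)\der a=u_\infty(x)=\frac{2[\delta+\kappa]}{\mu}\,x\quad\text{for } 0<x<x_0.
\]
\end{enumerate}
\end{teor}

The optimal reinsurance is therefore seasonal, although the claims are not. Under cheap reinsurance and at low surplus, the linear rule of \citet{HT1999} is exactly the mean of this seasonal policy. In particular, the long-run bound of Theorem \ref{Tall} can be attained by a retention that differs from $u_\infty$.

\appendix
\section{Proofs of the results}

\subsection{Proof of Proposition \ref{P1}}

In Steps 1 and 3 the letter $U$ denotes a candidate, which Step 2 identifies with \eqref{U}.

\emph{Step 1: construction for $c>0$.} Let $\varepsilon>0$ be small and $\Delta:=\varepsilon^3$. For a positive sequence $p=(p_j)_{j\ge0}$, put $A_0:=R$ and $A_j:=\varepsilon^{-1}\ln[p_{j-1}/p_j]$. Call $p$ \emph{regular} if $A_0\ge A_1\ge\dots\ge0$. This means that $(\e^{\varepsilon R}p_0,p_0,p_1,\dots)$ is non-increasing and log-convex. Hence regular sequences, together with the zero sequence, are stable under positive sums and integrals. Define $Q0:=0$ and
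\[
(Qp)_j:=p_j+\varepsilon^2[p_{j+1}\Phi(A_{j+1})-p_j\Phi(A_j)]=p_j\Gamma(A_j,A_{j+1}),
\]
where $\Gamma(A,A'):=1+\varepsilon^2[\e^{-\varepsilon A'}\Phi(A')-\Phi(A)]$. On $[0,R]^2$, $\Gamma$ increases in $A$, decreases in $A'$, and has derivatives $O(\varepsilon^2)$. For $j\ge1$, the map $Q$ replaces $A_j$ by
\[
A_j+\varepsilon^{-1}[\ln\Gamma(A_{j-1},A_j)-\ln\Gamma(A_j,A_{j+1})].
\]
For small $\varepsilon$ this expression is non-decreasing in each of $A_{j-1},A_j,A_{j+1}$, and it equals their common value when they coincide. Thus $Q$ preserves regularity.

Let $N:=\lceil\varepsilon^{-4}\rceil$ and $p^n:=0$ for $n\ge N$. For $n<N$ put
\[
p^n_j:=(Qp^{n+1})_j+\frac1\varepsilon\int_{(n\Delta,[n+1]\Delta]}[\varphi(t,[j+1]\varepsilon)-\varphi(t,j\varepsilon)]\rho(\der t).
\]
The last term is a mixture of the regular sequences $(\varphi_x(t,j\varepsilon+y))_j$, so each $p^n$ is regular or zero. For $a\in[n\Delta,[n+1]\Delta)$, let $U^\varepsilon(a,\cdot)$ vanish at zero and have slope $p_j^n$ on $(j\varepsilon,[j+1]\varepsilon)$. Since $\Phi(A_0)=0$, summation gives
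\begin{equation}\label{disc}
U^\varepsilon(n\Delta,j\varepsilon)=\Delta\sum_{l>n}p^l_j\Phi(A^l_j)+\int_{(n\Delta,N\Delta]}\varphi(t,j\varepsilon)\rho(\der t).
\end{equation}
As $j\to\infty$, $p^n_j$ decreases to $r_n:=\rho((n\Delta,N\Delta])$. Hence $U^\varepsilon(n\Delta,x)-r_nx$ is non-decreasing in $x$. By \eqref{disc} and $\varphi\le x+\eta/\delta$, its limit is at most $r_n\eta/\delta+\eta\int_{n\Delta}^\infty r(t)\der t$.

The functions $U^\varepsilon$ are non-increasing in $a$ and concave in $x$. By Helly's theorem, a subsequence converges pointwise to a function $U$. Fix $a<a^*$. The linear interpolants of $j\varepsilon\mapsto\ln p_j^n$ are convex and locally uniformly bounded, with slopes in $[-R,0]$. Each of their limit points must be $\ln U_x(a,\cdot)$. Hence $U(a,\cdot)\in\cK$, and the slopes converge wherever $\ln U_x(a,\cdot)$ is differentiable.

Since $p_j^l\le U^\varepsilon(l\Delta,j\varepsilon)/[j\varepsilon]$ and $r(t)\le\e^{-\delta t}$, dominated convergence applies in \eqref{disc}. It gives \eqref{hjb} for a.e.\ $x$ whenever $a$ is not an atom of $F$. At the atoms we replace $U(a,\cdot)$ by $U(a+,\cdot)$. Both sides of \eqref{hjb} are right-continuous in $x$, so it now holds everywhere. Moreover,
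\begin{equation}\label{bds}
r(a)x\le U(a,x)\le r(a)[x+\eta/\delta]+\eta\int_a^\infty r(t)\der t,
\end{equation}
which implies $U_x(a,\infty)=r(a)$.

\emph{Step 2: verification for $c\ge0$.} Suppose that $U(a,\cdot)\in\cK$ for $a<a^*$, and that \eqref{hjb} and \eqref{bds} hold. For $a\ge a^*$ put $U=0$ and $u^*=1$. Log-convexity gives
\[
-\frac{U_{xx}(t,x)}{U_x(t,x)}\le\frac2x\ln\frac{U_x(t,x/2)}{U_x(t,x)}\le\frac2x\ln\frac{2U(t,x/2)}{x\,r(t)}.
\]
By \eqref{bds}, $u^*$ is therefore bounded away from zero when $t$ and $1/x$ are bounded. In dimension one, the martingale problem with bounded measurable coefficients and a diffusion coefficient bounded away from zero is well posed \citep[Exercise 7.3.3]{SV1979}. By localization, the feedback $u^*$ defines a diffusion absorbed at zero, which is unique in law and hence depends measurably on parameters. By Krylov's estimate \citep[Ch.~2]{K1980}, before absorption $(t,X_t)$ spends no time in any Lebesgue-null set.

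Let a subscript $\epsilon$ denote mollification in $x$. Take any retention rule and stop $X$ when it leaves $(1/n,n)$. By \eqref{hjb} and It\^o's formula,
\[
U_\epsilon(t,X_t)+\int_{(a,t]}\varphi_\epsilon(s,X_s)\rho(\der s)-\int_a^t\big[\cL^{u_s}U_\epsilon-(\cH U)_\epsilon\big](s,X_s)\der s
\]
is a martingale up to this stopping time. The last integrand is non-positive, because each $\cL^u$ has constant coefficients. Under the feedback $u^*$ it tends to zero, boundedly and for a.e.\ $(s,x)$, as $\epsilon\downarrow0$.

Let $\epsilon\downarrow0$ and then $n\to\infty$, using linear growth and $U(t,x)\le U(0,x)\to0$ as $x\downarrow0$. We find that $U(t,X_t)+\int_{(a,t]}\varphi(s,X_s)\rho(\der s)$ is a supermartingale, and a martingale under $u^*$. By \eqref{bds}, $\E U(t,X_t)\to0$ as $t\to\infty$. So $U$ is given by \eqref{U}, and $u^*$ is optimal. Finally, $\e^{-\delta t}V_\infty(X_t)$ is a supermartingale by \eqref{super}, which yields $U(a,\cdot)\le\e^{-\delta a}\bar F(a)V_\infty$.

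\emph{Step 3: construction for $c=0$.} Keep $\mu$ fixed and replace $c$ by a small $c'>0$. Replace $\varphi$ by the function that vanishes at zero and has derivative $\exp\int_x^\infty\min\{-\varphi_{xx}/\varphi_x,\kappa/c'\}\der y$. These functions lie between $x$ and $\varphi$, and they increase to $\varphi$ as $c'\downarrow0$. Steps 1 and 2 give solutions satisfying \eqref{bds} with the original $\eta$. They are bounded by the original $V_\infty$, since the drift has been lowered. The compactness argument of Step 1, applied locally in $(0,\infty)$, gives a limit satisfying \eqref{hjb} and \eqref{bds}. The bound by $V_\infty$ makes it continuous at zero, so Step 2 applies to it.

Since every limit has been identified with \eqref{U}, the approximations converge for a.e.\ $a$ without passing to subsequences. Together with right-continuity in $a$, this proves the Borel dependence on parameters.\qed

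\subsection{Proofs of Lemma \ref{L1} and Theorem \ref{Tall}}

\begin{proof}[Proof of Lemma \ref{L1}]
Put $Y:=U_x$ and $\widetilde Y:=U_x-\Pi_x$, and define the signed measure
\[
J(a,\der y):=m(a,\der y)-\Psi(m(a,y))\der y.
\]
Then $J(a,\der y)\ge-\kappa\,\der y$, and the total variation of $J(a,\cdot)$ on $(0,x]$ is at most $\eta+\kappa x$. Since $\cH U=Ym$ and $mY_y=-Y\Psi(m)$, differentiating \eqref{hjb} in the sense of distributions gives
\begin{equation}\label{meas}
[\widetilde Y(a,y)-\widetilde Y(a',y)]\der y=\int_a^{a'}Y(s,y)J(s,\der y)\der s\quad\text{for } a<a'\le t.
\end{equation}
It follows that $\widetilde Y(a,y)-\kappa\int_0^aY(s,y)\der s$ is non-increasing in $a$, for every $y$ by continuity. So $\widetilde Y(\cdot,y)$ has bounded variation, locally uniformly in $y$. It is also continuous: $U-\Pi$ is continuous in $a$, and the functions $\widetilde Y(a,\cdot)$ are locally equi-Lipschitz, being differences of locally uniformly bounded convex functions.

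On $[0,t)$ we have $Y\ge\rho([t,\infty))>0$. We may therefore define
\[
I(t,y):=-\int_{[0,t)}\frac{\der_a\widetilde Y(a,y)}{Y(a,y)}.
\]
The product rule gives $\der_t(Y\e^I)=\e^I\der_t\Pi_x=-\e^I\varphi_x\,\rho(\der t)$, which is \eqref{I1}.

By \eqref{meas}, the measures $-\der_a\widetilde Y\,\der y$ and $Y\,J(a,\der y)\der a$ coincide. Dividing by $Y$, we get $I(t,y)\der y=\int_0^tJ(a,\der y)\der a$. Next, \eqref{hjb} gives $\int_0^{a^*}r(a)m(a,x)\der a\le U(0,x)$, so $m(a,0+)=0$ for a.e.\ $a$. Integration by parts now yields \eqref{I2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tall}]
Let $\omega$ be the probability density on $[0,x]$ proportional to $1/m_\infty'$. By \eqref{ode},
\[
\omega'=-\omega\Psi'(m_\infty),\qquad\omega(x)=\frac{2}{\mu\ell(x)},
\]
and the expression in braces in \eqref{I2} equals $\delta$ when $m$ is replaced by $m_\infty$. Subtracting, we obtain
\begin{equation}\label{key}
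\int_0^x\omega(y)[I(T,y)-\delta T]\der y=\int_0^T\bigg\{\omega(x)[m(a,x)-m_\infty(x)]+\int_0^x\omega(y)B(a,y)\der y\bigg\}\der a,
\end{equation}
where
\[
B:=\Psi(m_\infty)+\Psi'(m_\infty)[m-m_\infty]-\Psi(m)\ge0
\]
by the concavity of $\Psi$. Since $x\le\bar x$, \eqref{argmax} gives $u^*-u_\infty\le2[m-m_\infty]/\mu$ at level $x$. Hence \eqref{key} is at least $Z_1(x)/\ell(x)$.

Put $\Lambda_\xi:=\exp\int_0^x\omega\ln\phi_\xi'\,\der y$. Since $\phi'_\xi\ge1$, Jensen's inequality gives
\[
1\le\Lambda_\xi\le\int_0^x\omega\phi_\xi'\,\der y\le C:=V_\infty(x)\max\omega .
\]
By \eqref{I1}, $\E_\xi[\phi'_{\xi_1}(y)\e^{I(T,y)-\delta T}]\le V_\xi'(y)$. Applying Jensen's inequality in the variable $y$ once more,
\begin{equation}\label{jen}
\E_\xi\bigg[\frac{\Lambda_{\xi_1}}{\Lambda_\xi}\exp\int_0^x\omega(y)[I(T,y)-\delta T]\der y\bigg]\le\int_0^x\omega\frac{V_\xi'}{\phi_\xi'}\der y=\int_0^x\omega\min\{1,V_\xi'\}\der y\le1 .
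\end{equation}
Therefore $\Lambda_{\xi_n}\e^{Z_n(x)/\ell(x)}$ is a positive supermartingale, and the maximal inequality gives the bound. For a renewal calendar the factors $\Lambda$ cancel, so $C$ can be replaced by one. The last claim follows because $\sup_nZ_n(x)<\infty$ and $T_n\to\infty$ a.s.
\end{proof}

\subsection{Proof of Theorem \ref{Tren}}

(i) Insert \eqref{key} into \eqref{jen} and apply Jensen's inequality to the expectation. This gives
\begin{equation}\label{mean}
\omega(x)[\av m(x)-m_\infty(x)]+\int_0^x\omega\av B\der y\le\frac1{\E T}\ln\int_0^x\omega\min\{1,V'\}\der y\le0,
\end{equation}
and both inequalities follow. If $c>0$, then $B>0$ wherever $m\ne m_\infty$, which proves strictness for $x>x_F$.

(ii) By \eqref{hjb},
\begin{equation}\label{age}
\der_a[\e^{\delta a}U]=\e^{\delta a}[\delta U-\cH U]\der a-\phi\,F(\der a).
\end{equation}
We integrate over all ages and use $\e^{\delta a}U\le\bar FV_\infty$. The result is $\av{v_xm}=\delta\av v-[\phi-V]/\E T$. Consequently,
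\begin{equation}\label{mhat}
\hat m=\delta\av v/\av{v_x}\quad\text{on }(0,b_2].
\end{equation}
The function $\av{v_x}$ is positive, finite and convex, with derivative $-\av{v_x\Phi^{-1}(m)}$ a.e. So $\hat m$ is locally Lipschitz on $(0,b_2]$, and the convexity of $\Phi^{-1}$ gives
\[
\hat m'=\delta+\hat m\,\frac{\av{v_x\Phi^{-1}(m)}}{\av{v_x}}\ge\delta+\hat m\,\Phi^{-1}(\hat m)=\delta+\Psi(\hat m)\quad\text{a.e.}
\]
Hence $\Theta(\hat m(x))\ge x=\Theta(m_\infty(x))$. If equality holds at some $x\le b_2\wedge\bar x$, then $\hat m=m_\infty$ on $(0,x]$, and Jensen's inequality above is an equality at a.e.\ $y<x$. Since $\Phi^{-1}$ is strictly convex near $m_\infty(y)<\bar m$, this forces $m(a,y)=m_\infty(y)$ for a.e.\ $a$. Thus $x\le x_F$.

(iii) Take $\omega\equiv1$ in \eqref{I2} and use \eqref{ode}. For a.e.\ $y<x_F$ we get $I(t,y)=\delta t$ for all $t$. Then \eqref{I1} reads
\[
\bar F(t)v_x(t,y)+[1-\bar F(t)]\phi'(y)=V'(y).
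\]
Letting $\bar F(t)\downarrow0$, or taking $t=a^*$ if $a^*$ is an atom, gives $\phi'(y)\le V'(y)$. Hence $V'(y)=\phi'(y)\ge1$ and $v_x(t,y)=\phi'(y)$, which proves both claims.

(iv) By (ii), $m(a,x)>m_\infty(x)$ on a set of ages of positive measure. By (i), the opposite strict inequality then also holds on such a set. Since $m_\infty(x)<\bar m$, \eqref{argmax} transfers both inequalities to the retention.\qed

\subsection{Proof of Theorem \ref{Trig}}

Put $s(\theta):=\delta-\eta\theta-\frac12\sigma^2\theta^2$. The function $-s$ increases on $(0,\infty)$, and $\gamma_1=-s(2\delta/\mu)$.

\emph{Equivalence of (a) and (b).} Clearly (a) implies (b). Under (b), $m(a,\bar x)\ge m_\infty(\bar x)$ for a.e.\ $a$. Then \eqref{mean} at $x=\bar x$ forces equality here, and also $b_2\ge\bar x$. Thus $\hat m(\bar x)=m_\infty(\bar x)$, and Theorem \ref{Tren}(ii) gives $x_F=\bar x$. Above $\bar x$ both retentions equal one.

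\emph{(a) implies (c).} By Theorem \ref{Tren}(iii), $b_2\ge\bar x$, and $D(a,x):=\e^{\delta a}U(a,x)-\bar F(a)\phi(x)$ vanishes for $x\le\bar x$. For $x>\bar x$ we have $\cH U=\cL^1U$, so \eqref{age} becomes
\[
D_a=\delta D-\cL^1D-\bar F(a)g(x),\qquad g:=\cL^1\phi-\delta\phi .
\]
On $[\bar x,\infty)$ the functions $D_x$ and $D_{xx}$ are bounded uniformly in $a$, because $v_x(a,\cdot)$ is convex and $0<v_x\le V_\infty(x)/x$. For $\re\theta>0$, write $\check g(\theta):=\int_{\bar x}^\infty\e^{-\theta[x-b_2]}g(x)\der x$, and define $\check D(a,\theta)$ likewise. Since $D=D_x=0$ at $\bar x$, we get $\check D_a=s(\theta)\check D-\bar F\check g$. As $\check D$ is bounded in $a$, it follows that
\[
\check D(0,\theta)=\check g(\theta)G(s(\theta))\quad\text{if }\re s(\theta)>0,\qquad\text{where } G(z):=\int_0^\infty\e^{-za}\bar F(a)\der a.
\]
Note that $zG(z)=1-\E\e^{-zT}\to1$ as $\re z\to\infty$.

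Now $D(0,\cdot)=V-\phi$ vanishes up to $b_2$. Beyond $b_2$ we have $g(x)=k-\delta[x-b_2]$, with $k:=\eta-\delta\phi(b_2)$. Multiplying the last identity by $\theta^2$ gives
\begin{equation}\label{lap}
f(\theta)=[\theta^2P(\theta)+k\theta-\delta]\,G(s(\theta))\quad\text{if }\re\theta>0\text{ and }\re s(\theta)>0,
\end{equation}
where
\[
f(\theta):=\int_{b_2}^\infty\e^{-\theta[x-b_2]}V''(x)\der x,\qquad P(\theta):=\int_{\bar x}^{b_2}\e^{\theta[b_2-x]}g(x)\der x .
\]
The function $f$ is analytic on $\re\theta>0$, with $|f|\le1$. The function $P$ is entire of exponential type and tends to zero along the negative axis. On the rays $\arg\theta=\pm\pi/3$ we have $\re s(\theta)\to\infty$, so $\theta^2G(s(\theta))\to-2/\sigma^2$. By \eqref{lap}, $P$ is bounded on these rays as well. The three rays divide the plane into sectors of opening $2\pi/3<\pi$. By the Phragm\'en--Lindel\"of and Liouville theorems, $P\equiv0$.

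For $\re z<\delta$, put $\theta(z):=\big[\sqrt{\eta^2+2\sigma^2[\delta-z]}-\eta\big]/\sigma^2$. This function is analytic and injective, with $\re\theta(z)>0$ and $s(\theta(z))=z$. By \eqref{lap},
\[
G(z)=\frac{f(\theta(z))}{k\theta(z)-\delta}\quad\text{for }0<\re z<\delta .
\]
The right-hand side continues $G$ to a meromorphic function on the whole plane. It has at most one pole, which is simple, and it is bounded near infinity. Liouville's theorem and $zG(z)\to1$ give $G(z)=1/[z+\gamma]$ for some $\gamma$. Thus $\bar F(a)=\e^{-\gamma a}$.

At the pole $k\theta(-\gamma)=\delta$, so $k>0$ and $\gamma=-s(\delta/k)$. By \eqref{mhat} and Theorem \ref{Tren},
\[
\delta\phi(b_2)\ge\delta\phi(\bar x)/\phi'(\bar x)=\hat m(\bar x)\ge\bar m .
\]
Hence $k\le\mu/2$ and $\gamma\ge\gamma_1$.

\emph{(c) implies (a).} For $\gamma>\gamma_1$ this is contained in \citet{KM2023}; we give a short proof that includes $\gamma=\gamma_1$. By \eqref{poi} it suffices to exclude $b_2<\bar x$. In that case $b_1\ge\bar x>b_2$, so $V'(b_1)<1$. Equation \eqref{age} reads $\cH V=[\delta+\gamma]V-\gamma\phi$. Hence $V''$ is continuous, and $-V''/V'=\mu/\sigma^2$ at $b_1$. Let $\lambda_-<0<\lambda_+$ be the roots of $s(\lambda)=-\gamma$. Since $V'$ is bounded on $[b_1,\infty)$, the equation shows that $V'-\gamma/[\gamma+\delta]$ is a multiple of $\e^{\lambda_-x}$ there. Therefore
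\[
\frac{\mu}{\sigma^2}=|\lambda_-|\bigg[1-\frac{\gamma}{[\gamma+\delta]V'(b_1)}\bigg]<\frac{|\lambda_-|\delta}{\gamma+\delta}=\frac{2\delta}{\sigma^2\lambda_+}.
\]
This gives $\gamma=-s(\lambda_+)<-s(2\delta/\mu)=\gamma_1$, a contradiction.\qed

\subsection{Proofs of Theorems \ref{Tosc} and \ref{Tfix}}

\begin{proof}[Proof of Theorem \ref{Tosc}]
By Theorem \ref{Trig}, $x_F<\bar x$ for every non-exponential law.

(i) Only the claim about $\varepsilon T$ remains. Start from $x\le b_\infty$ and use the feedback $u_\infty$ without paying dividends. Then $\E[X_t-b_\infty]^+\le\eta t+\sigma\sqrt t$. By \eqref{super} and It\^o's formula,
\[
\cS V_\infty(x)\ge V_\infty(x)-\beta,\qquad\beta:=\delta\int_0^\infty\e^{-\delta t}[\eta t+\sigma\sqrt t]\bar F(t)\der t.
\]
Hence $V_\infty-\beta\le\cM\cS V_\infty\le V_\infty$ on $[0,\infty)$. The operator $\cM\cS$ is a contraction in the supremum norm with constant $r(0)$, so
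\[
\|V_\infty-\phi\|_\infty\le\frac{\beta}{1-r(0)}=\frac{\int_0^\infty\e^{-\delta t}[\eta t+\sigma\sqrt t]\bar F(t)\der t}{\int_0^\infty\e^{-\delta t}\bar F(t)\der t}.
\]
With $\bar F(t/\varepsilon)$ in place of $\bar F(t)$, this ratio tends to zero as $\varepsilon\downarrow0$, by a change of variable and dominated convergence. On the other hand, $b_2\le\bar x$ would imply
\[
V_\infty(b_\infty)-\phi(b_\infty)\ge\int_{\bar x}^{b_\infty}[V_\infty'(y)-1]\der y>0,
\]
and this lower bound does not depend on the calendar.

(ii) Suppose that $x_F=b_2>0$. Then $v(a,\cdot)=\phi$ on $[0,b_2]$ for all $a<a^*$. Since $v_x(a,\cdot)$ is convex, equals one at $b_2$ and has a limit below one, $v(a,\cdot)<\phi$ on $(b_2,\infty)$.

As $F$ is not exponential, there are two ages $a,a'<a^*$ whose residual waiting times $\tau,\tau'$ have different laws. As the hazard rate is monotone, we can label them so that $\Pro(\tau'>t)/\Pro(\tau>t)$ is non-increasing. Then $\tau'$ has the law of $\tau\wedge S$, where $S\in(0,\infty]$ is independent of $\tau$ and $\Pro(S<\tau)>0$.

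Let $X$, independent of $(\tau,S)$, be the optimal diffusion started from $X_0=b_2$ at age $a$. Using the same rule at age $a'$ gives $v(a',b_2)\ge\E[\e^{-\delta[\tau\wedge S]}\phi(X_{\tau\wedge S})]$. The martingale property in Proposition \ref{P1} gives
\[
v(a,b_2)=\E[\e^{-\delta\tau}\phi(X_\tau);\tau\le S]+\E[\e^{-\delta S}v(a+S,X_S);S<\tau].
\]
Subtracting,
\[
0=v(a',b_2)-v(a,b_2)\ge\E\big[\e^{-\delta S}\{\phi(X_S)-v(a+S,X_S)\};S<\tau\big].
\]
By \eqref{argmax}, $u^*\ge2c/\mu$, so the drift of $X$ is at least $\mu u^*/2>0$ until absorption. Thus $\E X_t>b_2$, and $\Pro(X_t>b_2)>0$ for every $t>0$. The last expectation is therefore positive, a contradiction.

(iii) Suppose that $F((t_0,t_1))=0$ with $t_0<t_1\le a^*$, and that $x_F>0$. On $(t_0,t_1)\times(0,\infty)$, the derivatives $U_a$ and $U_{xx}$ are locally bounded and $U_a+\cH U=0$ a.e. Since $u^*$ is locally bounded away from zero, this is locally a uniformly parabolic Bellman equation with constant coefficients. Such solutions are $\mathrm C^{1,2}$ in the interior, by the Evans--Krylov theory \citep{K1987}.

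On the open set $\{u^*<1\}$ we have $U_{xx}<0$. There the Legendre transform $U^\sharp(a,p):=U(a,x)-px$, with $p=U_x(a,x)$, satisfies
\[
U^\sharp_a+\kappa p^2U^\sharp_{pp}=cp .
\]
In the variable $\ln p$, the function $U^\sharp-cap$ solves a backward heat equation with constant coefficients, so it is analytic in $p$. Hence $m(a,\cdot)$ is analytic on $(0,b_1(a))$. By \eqref{ode}, $m_\infty$ is analytic on $(0,\bar x)$. The two functions agree on $(0,x_F)$, and therefore on $(0,b_1(a)\wedge\bar x)$. By continuity $b_1(a)=\bar x$. Thus $U(a,\cdot)$ is a multiple of $V_\infty$ on $[0,\bar x]$, and the equation shows that the factor is $K\e^{-\delta a}$ for a constant $K>0$.

Let $h$ be the solution of $\cL^1h=\delta h$ on $\R$ that equals $V_\infty$ on $[\bar x,b_\infty]$. Extend $U-K\e^{-\delta a}h$ by zero to $x<\bar x$. The resulting function is annihilated by $\partial_a+\cL^1$ on $(t_0,t_1)\times\R$. It is therefore analytic in $x$ and vanishes identically. This contradicts the concavity of $U$, because $h''(b_\infty)=0$ and $h'''(b_\infty)=2\delta/\sigma^2>0$.
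\end{proof}

\begin{proof}[Proof of Theorem \ref{Tfix}]
Theorem \ref{Tosc}(iii) gives $x_F=0$. So Theorem \ref{Tren} yields (ii), and also (i) for $x\le b_2$.

Let $b_2<x<\bar x$. As $a\uparrow T$, \eqref{hjb} gives $U(a,\cdot)\to\e^{-\delta T}\phi$. The convex functions $\ln U_x(a,\cdot)$ thus converge to a constant on $(b_2,\infty)$, and their slopes at $x$ tend to zero. Hence $u^*(a,x)=1>u_\infty(x)$ for all $a$ close to $T$. Since $\av{u^*}(x)\le u_\infty(x)$, the retention oscillates at $x$. This proves (i).

For (iii), let $c=0$. Under the feedback $u=\min\{1,KX\}$, as the initial surplus $x$ tends to zero, $X_t/x$ converges a.s.\ to a geometric Brownian motion with mean $\e^{\mu Kt}$. By Fatou's lemma, for any renewal calendar,
\begin{equation}\label{inada}
V'(0+)\ge\sup_{K>0}\E\big[\e^{[\mu K-\delta]T}\big]=\infty .
\end{equation}
In particular, $b_2>0$. We claim that also $\inf_{a<T}b_1(a)>0$. Indeed, if $b_1(a)\le y\le1$, then $U_x(a,y)\le\e^{\mu/\sigma^2}U_x(a,1)\le\e^{\mu/\sigma^2}V_\infty(1)$, and so
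\[
\e^{-\delta T}\phi(x)\le U(a,x)\le V_\infty(y)+\e^{\mu/\sigma^2}V_\infty(1)\,x\quad\text{for all }x>0 .
\]
If $y$ could be arbitrarily small, this would contradict \eqref{inada}.

Put $x_0:=\min\{b_2,\bar x,\inf_{a<T}b_1(a)\}$ and let $x<x_0$. For $y\le x$ we have $\Psi(m(a,y))=\kappa$, and \eqref{I1} at $t=T$ gives $I(T,y)=\delta T$. Then \eqref{I2} with $\omega\equiv1$ reads
\[
\delta Tx=\int_0^T[m(a,x)-\kappa x]\der a.
\]
Since $u^*(a,x)=2m(a,x)/\mu$, this is (iii).
\end{proof}

\end{document}
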